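# On the Sharp Threshold for Random Sampling of Diffused Sparse Signals on Small-World Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lai, Chai and Xu gave sufficient numbers of random vertex samples for recovering a $k$-sparse input $\alpha$ from the diffused graph signal $(I+\delta A)\alpha$. This paper determines the necessary and sufficient number, to first order, on a Watts–Strogatz network with $n$ vertices, degree $d\gg\log n$ and rewiring probability $b$. We assume that $b,\delta\in(0,1]$ are fixed, that $k$ grows as a power of $n$, and that $kd\le n^{1-\Omega(1)}$. The threshold is

$$m^*=\frac nd\max\left\{\log k,\ \frac{\log\min(k,d)}{b},\ \frac{\log k+\log\min(k,d)}{4b-2b^2}\right\}.$$

With $(1+\varepsilon)m^*$ uniform samples, basis pursuit recovers the inputs on any given support of size $k$ with high probability. With $(1-\varepsilon)m^*$ independent samples from any density, even one designed for the network, there is a support on which every decoder fails with high probability, including a decoder that knows the support. When $d=k^{o(1)}$, the first-order benefit of rewiring ends at $b=1-1/\sqrt2$.

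**Index Terms**—Graph signal processing, random sampling, compressed sensing, small-world network, lower bound.

## I. Introduction

Many signals on networks arise when a few sources spread to their neighbors. Locating the sources from a small number of observed vertices is a sparse recovery problem whose measurement matrix is dictated by the network [1]–[3].

Lai, Chai and Xu [1] studied this problem under random vertex sampling. Building on the incoherence theory of compressed sensing [4], [5], they gave a general sufficient condition and specialized it to Erdős–Rényi (ER) and small-world networks [6]. They argued that fewer samples are needed as the rewiring probability grows, and they proposed a variable-density strategy to reduce the number further. To our knowledge, theirs is the only earlier sample bound for this problem on small-world networks, and no matching lower bound was known.

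Sharper results exist for matrices without geometry. Berinde et al. [7] proved that $\ell_1$ minimization succeeds for adjacency matrices of lossless expanders. Abdalla [8] treated i.i.d. Bernoulli matrices of density $q\lesssim1/k$. He showed that recovering all $k$-sparse vectors takes on the order of $q^{-1}\log n$ rows, with zero columns as the obstruction. Zero and repeated columns are also the obstructions for identifying codes [9], which were studied on ER graphs in [10]. In another direction, [11] designs measurements subject to graph constraints. These results do not cover a small-world matrix with $b<1$. Nearby columns of such a matrix share a constant fraction of their entries, so it is not a lossless expander.

Three questions about [1] therefore remain:

- How far can its small-world bound be lowered, by any decoder?
- Does more rewiring always reduce the number of samples?
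- Can a nonuniform density reduce the number that is actually needed?

We answer them for fixed $b$ and $\delta$, polynomially growing $k$, $d\gg\log n$ and $kd\le n^{1-\Omega(1)}$.

- **A sharp threshold.** Under uniform sampling, the threshold for the worst support is $m^*$. It is the same for basis pursuit and for a decoder that knows the support. It lies below the small-world bound of [1] by a factor $\Omega(k^{3/2}n/d)$.
- **The effect of rewiring.** Three different obstructions determine $m^*$. Its leading constant decreases up to an explicit rewiring probability and equals the ER value from there on.
- **Optimality of uniform sampling.** For independent draws and the worst support, no density improves on $m^*$ to first order.

**Notations.** Logarithms are natural. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$. The restriction of a vector $v$ to a set $T$ is $v_T$, and $e_j$ is a standard basis vector. The letter $C$ and all implied constants may depend on the fixed parameters, but not on $n$, the support or the sampling density.

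## II. Problem Formulation

### A. Network and Diffusion Model

We use the Watts–Strogatz model in the form adopted in [1], [12]. The vertex set is $\mathbb Z_n$, with circular distance $|i-j|$. Let $d$ be even and put $q=bd/(n-1)$. A pair with $0<|i-j|\le d/2$ is an edge with probability $1-b(1-q)$. Every other pair is an edge with probability $q$, and all pairs are independent. Edges of the first kind are *local*, and the others are *shortcuts*.

Let $A$ be the adjacency matrix and $A^{\rm loc}$ its local part. Write $L(j)$ and $F(j)$ for the local and shortcut neighbors of $j$, and put

$$N[j]=\{j\}\cup L(j)\cup F(j),\qquad W(j)=\{i:|i-j|\le d/2\}.$$

The diffused signal is $x=H\alpha$, where $H=I+\delta A$ and $\alpha$ is supported on a set $\mathcal K$ with $|\mathcal K|\le k$.

### B. Sampling and Recovery

The sample $\mathcal M=(\omega_1,\dots,\omega_m)$ consists of independent draws from a distribution $p$ on the vertices. We observe $y=H_{\mathcal M}\alpha$, where $H_{\mathcal M}$ consists of the sampled rows of $H$. Basis pursuit is the program

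$$(P_1)\qquad \min_z\|z\|_1\quad\text{s.t.}\quad H_{\mathcal M}z=y.$$

**Definition 1.** A support $\mathcal K$ is *unidentifiable* if the columns of $H_{\mathcal M}$ indexed by $\mathcal K$ are linearly dependent.

Suppose that $\mathcal K$ is unidentifiable and $\alpha_{\mathcal K}$ is standard Gaussian. Given the network, $\mathcal K$, $\mathcal M$ and $y$, the law of $\alpha$ has no atoms, so every decoder is correct with probability zero. By averaging, if $\mathcal K$ is unidentifiable whp, then each decoder fails whp on some fixed input supported on $\mathcal K$.

## III. Main Result

**Assumption 1.** The parameters $b,\delta\in(0,1]$ are fixed, $d/\log n\to\infty$, and

$$\frac{\log k}{\log n}\to\theta>0,\qquad \frac{\log d}{\log n}\to\beta\ge0,\qquad \theta+\beta<1.$$

Put $\tau=\min(\theta,\beta)$ and $\sigma=4b-2b^2$, and define

$$m^*=\frac nd\max\left\{\log k,\ \frac{\log\min(k,d)}{b},\ \frac{\log k+\log\min(k,d)}{\sigma}\right\}.\tag{1}$$

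Then $m^*=(c^*+o(1))(n/d)\log n$, where

$$c^*=\max\{\theta,\ \tau/b,\ (\theta+\tau)/\sigma\}.\tag{2}$$

**Theorem 1.** *Let Assumption 1 hold, fix $\varepsilon\in(0,1)$, and let $p$ be uniform.*

*(i) If $m\ge(1+\varepsilon)m^*$, then whp the network has the following property. For each $\mathcal K$ with $|\mathcal K|\le k$, with probability $1-o(1)$ over the sample, every $\alpha$ supported on $\mathcal K$ is the unique minimizer of $(P_1)$. The $o(1)$ is uniform in $\mathcal K$.*

*(ii) If $m\le(1-\varepsilon)m^*$, there is a deterministic set $\mathcal K$ with $|\mathcal K|\le k$ that is unidentifiable whp.*

Part (i) is proved in Section VI and part (ii) in Section VII.

**Remark 1.** The three terms of (1) have the following meaning. Let $\lambda=md/n$ be the mean number of samples in a neighborhood.

- *Silence.* A source has no sampled neighbor with probability about $e^{-\lambda}$, and there are $k$ sources.
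- *Crowding.* A source has no sampled shortcut neighbor with probability about $e^{-b\lambda}$. One stretch of the ring can hold $\min(k,d)$ sources, but it contains only about $\lambda$ samples to separate them.
- *Twins.* The neighborhoods of two nearby vertices differ in about $2b(1-b)d$ local places and $2bd$ distant ones. Their sampled columns therefore coincide with probability about $e^{-\sigma\lambda}$. A clustered support contains about $k\min(k,d)$ such pairs.

The condition $\theta+\beta<1$ is the natural range for (1). If $\theta+\beta>1$, then $m^*\ll k$, whereas $k$ samples are always necessary.

**Remark 2.** The condition of [1, Theorem 3] is $m\ge C(1+\varepsilon)k\mu^2\Delta_\kappa(\log n+\log\mu)$. There $\Delta_\kappa\ge\sqrt k$, and $\mu$ bounds the entries of $H$ and $H\Gamma$, where $\Gamma=n(\mathbb EH^TH)^{-1}$. A diagonal entry of the identity $\mathbb E(H\Gamma)^TH=nI$ gives

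$$n\le\mu\,\mathbb E\|He_j\|_1=O(\mu d).$$

That condition thus asks for $\Omega(k^{3/2}(n/d)^2\log n)$ samples. This exceeds $m^*$ by a factor $\Omega(k^{3/2}n/d)$, and it exceeds $n$ when $d\le\sqrt n$.

The same identity shows that the product of the largest entries of $H$ and $H\Gamma$ is $\Omega(n/d)$ under any scaling of $H$. So the incoherence bound of [5] is also above $m^*$ by a factor $\Omega(k)$.

## IV. The Effect of Rewiring

### A. Erdős–Rényi Network

At $b=1$ the network is an ER graph with edge probability $d/(n-1)$, and (1) becomes $m^*=(n/d)\log k$. In this range, [1, Theorem 2] asks for $\Omega(k^{3/2}(n/d)\log n)$ samples.

### B. Small-world Network

**Corollary 1.** *Under Assumption 1, let $\rho=\tau/\theta\in[0,1]$ and*

$$b^*=\max\left\{\rho,\ 1-\sqrt{(1-\rho)/2}\right\}.$$

*As a function of $b$, the constant $c^*$ is strictly decreasing on $(0,b^*]$ and equals its ER value $\theta$ on $[b^*,1]$.*

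*Proof:* Write $\sigma=2-2(1-b)^2$. The last two terms of (2) are both at most $\theta$ exactly when $b\ge\rho$ and $(1-b)^2\le(1-\rho)/2$. Their maximum is strictly decreasing in $b$. ∎

Comparing the three terms of (2) shows where each is the largest.

| Range of $\rho$ | Crowding | Twins | Silence |
|---|---|---|---|
| $\rho\le1/3$ | never | $b<b^*$ | $b>b^*$ |
| $1/3<\rho<1/2$ | $b<(3-1/\rho)/2$ | $(3-1/\rho)/2<b<b^*$ | $b>b^*$ |
| $\rho\ge1/2$ | $b<\rho$ | never | $b>\rho$ |

If $d=k^{o(1)}$, for example if $d=\log^2n$, then

$$m^*\sim\frac{n\log k}{d\,\min\{1,\ 4b-2b^2\}},\qquad b^*=1-\frac1{\sqrt2}\approx0.293.$$

A network that keeps 70% of its lattice edges then needs, to first order, no more samples than an ER network. If instead $d\ge k$, then $m^*=n\log k/(bd)$, and rewiring helps all the way to $b=1$.

## V. Sampling with Variable Density

The strategy of [1, Section V] chooses $p$ as a function of $H$. The next theorem covers every such choice.

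**Theorem 2.** *Let Assumption 1 hold, fix $\varepsilon\in(0,1)$, and let $m\le(1-\varepsilon)m^*$. Then whp the network has the following property. For every distribution $p$, there is a set $\mathcal K$ with $|\mathcal K|\le k$ that is unidentifiable with probability $1-o(1)$ over the sample. The $o(1)$ is uniform in $p$.*

The proof is in Section VII. Together with Theorem 1(i), it shows that uniform sampling with basis pursuit is optimal to first order among all densities and all decoders. Deterministic and sequential designs are not covered.

## VI. Proof of Theorem 1(i)

We verify the null space property on $\mathcal K$. Vertices with many sampled shortcuts are handled by adapting the collision argument of [7]. The others are separated using their local edges.

### A. Poisson Sampling and Typical Networks

In this section and the next, we replace $m$ by a Poisson variable with mean $\lambda n/d$, where $\lambda=c\log n$. Here we fix $c\in(c^*,(1+\varepsilon)c^*)$, so the Poisson variable is at most $m$ whp. This suffices, because further samples preserve unique recovery.

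Let $M$ be the set of distinct sampled vertices. Each vertex $i$ lies in $M$ independently with probability $1-e^{-\nu_i}$, where $\nu_i=p_i\lambda n/d$. In this section $\nu_i=\lambda/d=o(1)$.

Put $D=\lceil\sqrt{\log n}\rceil$. If $|U|=O(d)$ and $t=O(D)$, then

$$\mathbb P(|M\cap U|\le t)\le e^{-\lambda|U|/d}\sum_{u\le t}\big(|U|(e^{\lambda/d}-1)\big)^u\le n^{-c|U|/d+o(1)}.\tag{3}$$

**Lemma 1 (Typical Networks).** *Fix an integer $r$ and a finite set $\mathcal A$ of nonzero reals. Put $\gamma=\min\{1-b,\,2b(1-b)\}$. Whp the following hold, uniformly in all the vertices and sets involved.*

*(a) $|F(j)|=(b+o(1))d$ and $|L(j)|=(1-b+o(1))d$.*

*(b) $|F(j)\cap F(l)|=o(d)$ and $|F(l)\cap W(j)|=o(d)$ for $j\ne l$.*

*(c) Each vertex has at most $\log n$ shortcut neighbors in any arc of at most $k$ vertices.*

*(d) If $j\in Q$, $|Q|\le r$ and $a\in\mathcal A^Q$, then the set*

$$U(j,Q,a)=\Big\{i\in W(j):\sum_{l\in Q}a_lA^{\rm loc}_{il}\ne0\Big\}$$

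*has at least $(\gamma-o(1))d$ elements.*

*Proof:* The counts in (a) and (b) are binomial, with means of the stated sizes. For fixed $\eta>0$, a deviation of $\eta d$ has probability $e^{-\Omega(d)}=n^{-\omega(1)}$, so a union bound applies. The counts in (c) are binomial with mean at most $kq\le1$. Each exceeds $\log n$ with probability at most $(e/\log n)^{\log n}=n^{-\omega(1)}$.

For (d), the events $\{i\in U(j,Q,a)\}$ are independent over $i\in W(j)\setminus Q$. Let $q'=1-b(1-q)=1-b+o(1)$. If $i$ lies in no $W(l)$ with $l\in Q\setminus\{j\}$, the event has probability $q'$.

Otherwise, pick such an $l$ and condition on all terms of the sum except those of $j$ and $l$. The values of $(A_{ij},A_{il})$ that make the sum vanish lie in one of the two diagonals of $\{0,1\}^2$. So the sum vanishes with probability at most $q'^2+(1-q')^2$, and the event has probability at least $2q'(1-q')$.

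In both cases the probability is at least $\gamma-o(1)$. Hoeffding's inequality and a union bound over the $O(n^r)$ choices of $(j,Q,a)$ finish the proof. ∎

We call a network *typical* if it satisfies Lemma 1.

### B. Expansion of the Shortcuts

Let $f_j=|F(j)\cap M|$.

**Lemma 2 (Shortcut Inequality).** *Whp over the network and $M$, every $v\in\ker H_M$ and every $T$ with $|T|\le k$ satisfy*

$$\sum_{j\in T}f_j|v_j|\le C\|v\|_1.\tag{4}$$

*Proof:* Partition the ring into *blocks*, which are arcs of between $d$ and $2d$ vertices. Put $\Delta=\lceil\log^2n\rceil$ and $k'=k\Delta$. By Chernoff's bound, whp every block contains at most $\Delta$ sampled vertices and every $f_j$ is at most $\Delta$.

Define a bipartite multigraph as follows. Its right nodes are the blocks. Its left nodes are the $n$ vertices, together with one extra node $B^\circ$ for each block $B$. Join a vertex $j$ to $B$ by one link for each $i\in F(j)\cap M\cap B$, and join $B^\circ$ to $B$ by a single link. For a set $J$ of left nodes, let $\deg_J(B)$ be the number of links between $J$ and $B$, and put

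$$\ell(J)=\sum_B\max\{\deg_J(B)-1,\,0\}.$$

*Step 1: there is a constant $C_0$ such that, whp, $\ell(J)\le C_0|J|$ whenever $|J|\le k'$.*

Fix $M$ with at most $\Delta$ vertices in each block, and fix $J$ with $|J|=t\le k'$. Mark each block $B$ that contains a vertex of $J$ or has $B^\circ\in J$. This marks at most $t$ blocks.

Reveal one at a time the possible shortcuts $\{j,i\}$ with $j\in J$ and $i\in M$, each unordered pair only once. When an edge is found, mark the block of $i$. Stop if more than $t\Delta$ edges have been found, which cannot happen when all $f_j\le\Delta$.

Call a pair *risky* if the block of $i$ is already marked when the pair is revealed. At most $3t\Delta$ blocks are ever marked, so at most $3t^2\Delta^2$ pairs are risky. Each is an edge with conditional probability $q$.

An edge that is not risky has $i\notin J$, so it gives exactly one link from $J$, and that link goes to a previously unmarked block. A risky edge gives at most two links from $J$. Hence, if the process does not stop early, $\ell(J)$ is at most twice the number of risky edges.

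Put $\zeta=(1-\theta-\beta)/2$, choose an even integer $C_0\ge6/\zeta$, and let $u=C_0t/2$. The probability of finding at least $u$ risky edges is at most

$$\left(\frac{3et^2\Delta^2q}{u}\right)^u\le(3ek'\Delta^2q)^u\le n^{-\zeta u}\le n^{-3t}.$$

There are at most $(2n)^t$ sets $J$ of size $t$. Summing over $t$ proves Step 1.

*Step 2: deduction of (4).*

Give the left nodes the weights

$$z_j=|v_j|,\qquad z_{B^\circ}=\delta^{-1}\sum_{l:\,W(l)\cap B\ne\emptyset}|v_l|.$$

Each $W(l)$ meets at most two blocks, so $\|z\|_1\le3\delta^{-1}\|v\|_1$. Give each link the weight of its left node. For $i\in M\cap B$, the equation $(Hv)_i=0$ reads

$$\delta^{-1}v_i+\sum_{l\in L(i)}v_l+\sum_{l\in F(i)}v_l=0.\tag{5}$$

The first two terms together have absolute value at most $z_{B^\circ}$. It follows that *each link from a vertex weighs at most as much as all the other links at the same block together.*

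Let $R$ be the set of blocks linked to $T$, so that $|R|\le k'$. List the left nodes by decreasing weight, and list their links in the corresponding order. Call a link *late* if it ends in $R$ and is not the first link at its block.

If $t\le k'$, the first $t$ left nodes have at most $C_0t$ late links, by Step 1. If $t>k'$, divide these nodes into at most $2t/k'$ groups of size at most $k'$. Each group $J$ sends at most $\ell(J)+|R|\le(C_0+1)k'$ links into $R$. So for every $t$, the first $t$ left nodes have at most $2(C_0+1)t$ late links. By summation by parts, the late links have total weight at most $2(C_0+1)\|z\|_1$.

A link from $T$ is either late or first at its block. In the second case, it weighs at most as much as the late links at that block together. Therefore

$$\sum_{j\in T}f_j|v_j|\le4(C_0+1)\|z\|_1\le C\|v\|_1.\qquad∎$$

By Markov's inequality, whp the network is such that the event of Lemma 2 has conditional probability $1-o(1)$. From now on, fix a typical network with this property and a set $\mathcal K$ with $|\mathcal K|\le k$. The parameters $r$ and $\mathcal A$ of Lemma 1 are chosen below and depend only on $b,c,\beta$. All remaining probabilities refer to $M$.

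### C. Weak Vertices

Call $j$ *weak* if $f_j<D$, and *strong* otherwise. By (4), for $v\in\ker H_M$ and $|T|\le k$,

$$\sum_{j\in T\text{ strong}}|v_j|\le\frac CD\|v\|_1.\tag{6}$$

By (3) and Lemma 1(a), (b), any given set of $t=O(1)$ vertices is entirely weak with probability at most

$$n^{-tcb+o(1)}.\tag{7}$$

If $cb>\theta$, then whp $\mathcal K$ has no weak vertex, and (6) is all that we need. Suppose instead that $cb\le\theta$. Since $cb>\tau$, we must have $\tau=\beta$, and $c>c^*$ gives

$$c>\theta,\qquad cb>\beta,\qquad c\sigma>\theta+\beta.\tag{8}$$

Choose $r$ with $(r+1)(cb-\beta)>1$. For each $t\le r$ and each $\Xi\subseteq\{0,1\}^t$, one of the following holds:

- $e_1=\sum_{\xi\in\Xi}g_\xi\xi$ for some real coefficients $g_\xi$;
- some $a\in\mathbb R^t$ with $a_1=1$ is orthogonal to all of $\Xi$.

Fix one choice of $g$ or $a$ in each case. There are finitely many cases, so all $|g_\xi|\le C$. Let $\mathcal A$ be the finite set of nonzero entries of the chosen vectors $a$.

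**Lemma 3 (Local Separation).** *Under (8), the following hold whp.*

*(a) Every vertex has at most $r$ weak vertices within distance $d$.*

*(b) The set $\mathcal K$ contains at most $k/(2^{r+1}Dd)$ weak vertices.*

*(c) For each weak $j\in\mathcal K$, there is a vector $u^j$ supported on at most $2^rD$ vertices of $W(j)\cap M$ such that $\|u^j\|_\infty\le C/D$ and*

$$\sum_iu^j_iA^{\rm loc}_{il}=\mathbf 1\{l=j\}\quad\text{for every weak } l.\tag{9}$$

*Proof:* By (7), part (a) fails with probability at most $n(2d+1)^{r+1}n^{-(r+1)cb+o(1)}=o(1)$. Part (b) follows from (7), Markov's inequality and $cb>\beta$.

Assume (a), and let $j\in\mathcal K$ be weak. Let $Q_j$ be the set of weak vertices within distance $d$ of $j$, listed with $j$ first. No other weak vertex has a local edge into $W(j)$. The *pattern* of $i\in W(j)\cap M$ is the vector $(A^{\rm loc}_{il})_{l\in Q_j}$. Let $\Xi$ be the set of patterns that occur at least $D$ times.

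If $e_1=\sum_{\xi\in\Xi}g_\xi\xi$, choose $D$ vertices of each pattern $\xi\in\Xi$ and give each of them the value $g_\xi/D$. This defines the required $u^j$.

Otherwise, let $a$ be the chosen vector orthogonal to $\Xi$, and let $Q\ni j$ be its support. Every sampled vertex of $U(j,Q,a)$ has a pattern outside $\Xi$, and every vertex of $Q$ is weak. Thus the set

$$V=U(j,Q,a)\cup\bigcup_{l\in Q}F(l)$$

contains at most $(2^r+r)D$ sampled vertices. For a given triple $(j,Q,a)$, the set $V$ does not depend on $M$, so we can apply (3) and a union bound.

If $Q=\{j\}$, then $V=L(j)\cup F(j)$, and the probability is at most $n^{-c+o(1)}$.

If $|Q|=t\ge2$, then $|V|\ge(tb+\gamma-o(1))d$ by Lemma 1, and there are $O(d^{t-1})$ choices of $(Q,a)$. Since $cb>\beta$, their total probability is at most

$$n^{(t-1)\beta-c(tb+\gamma)+o(1)}\le n^{\beta-c(2b+\gamma)+o(1)}.$$

Now $2b+\gamma=\min\{1+b,\sigma\}$, so (8) gives $c(2b+\gamma)>\theta+\beta$. Both bounds are therefore $n^{-\theta-\Omega(1)}$. A union bound over $j\in\mathcal K$ proves (c). ∎

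### D. Null Space Property

Still under (8), assume the conclusions of Lemmas 2 and 3, and let $v\in\ker H_M$. Multiply (5) by $u^j_i$ and sum over $i$. By (9),

$$|v_j|\le\sum_i|u^j_i|\Big(\delta^{-1}|v_i|+\sum_{l\in F(i)}|v_l|+\sum_{l\in L(i)\text{ strong}}|v_l|\Big).\tag{10}$$

Put $w_i=\sum_j|u^j_i|$, where $j$ runs over the weak vertices of $\mathcal K$. By Lemma 3(a), (c),

$$w_i\le C/D\quad\text{for all }i,\qquad \sum_{i\in L(l)}w_i\le C\quad\text{for all }l.$$

The second bound holds because only weak $j$ within distance $d$ of $l$ contribute, and each has $\|u^j\|_1\le C$.

Let $T$ be the set of all neighbors of the support of $w$. Degrees are at most $2d$, so Lemma 3(b) gives $|T|\le k$. Summing (10) and using (4) and (6), we obtain

$$\sum_{j\in\mathcal K\text{ weak}}|v_j|\le\frac CD\|v\|_1+\frac CD\sum_{l\in T}f_l|v_l|+C\sum_{l\in T\text{ strong}}|v_l|\le\frac{C'}D\|v\|_1.$$

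Combine this with (6) for $T=\mathcal K$. Whether $cb>\theta$ or $cb\le\theta$, whp every $v\in\ker H_M$ satisfies $\|v_{\mathcal K}\|_1\le C\|v\|_1/D$.

Since $D\to\infty$, every nonzero $v\in\ker H_M$ has $\|v_{\mathcal K}\|_1<\|v_{\mathcal K^c}\|_1$. For $\alpha$ supported on $\mathcal K$, it follows that

$$\|\alpha+v\|_1\ge\|\alpha\|_1-\|v_{\mathcal K}\|_1+\|v_{\mathcal K^c}\|_1>\|\alpha\|_1.$$

This proves Theorem 1(i). ∎

## VII. Proof of Theorem 2 and Theorem 1(ii)

Fix a typical network and a distribution $p$. Only parts (a) and (c) of Lemma 1 are needed. Use Poisson sampling with $c\in((1-\varepsilon)c^*,c^*)$. The Poisson number of draws is at least $m$ whp, and deleting samples preserves linear dependence.

Write $\nu(U)=\sum_{i\in U}\nu_i$ for the *mass* of $U$. The total mass is $\lambda n/d$. A set $U$ is *missed* if $U\cap M=\emptyset$, which has probability $e^{-\nu(U)}$.

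We will use the following consequence of double counting and Markov's inequality.

**(∗)** Fix $\kappa,\eta>0$. If each vertex lies in at most a fraction $(\kappa+o(1))d/n$ of a list of sets, then their average mass is at most $(\kappa+o(1))\lambda$. Hence a fraction $\Omega(1)$ of them have mass at most $(1+\eta)\kappa\lambda$.

The next lemma is an instance of the self-bounding argument in [13, Chapter 3].

**Lemma 4 (Variance Bound).** *Consider a list of families of vertex sets, all of mass at most $\Lambda$. Suppose that each vertex appears in the sets of at most $h$ families. Let $Z$ be the number of families that contain a missed set. Then $\operatorname{Var}Z\le h\Lambda\,\mathbb EZ$.*

*Proof:* Put $Z_i=Z(M)-Z(M\cup\{i\})$, so that $0\le Z_i\le h$. The Efron–Stein inequality for independent Bernoulli variables [13] gives

$$\operatorname{Var}Z\le\sum_i(1-e^{-\nu_i})\,\mathbb EZ_i^2\le h\,\mathbb E\sum_i\nu_iZ_i.$$

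Choose one missed set in each counted family. Adding $i$ to $M$ removes that family from the count only if $i$ belongs to the chosen set. Hence $\sum_i\nu_iZ_i\le\Lambda Z$. ∎

Since $c<c^*$, at least one of $c<\theta$, $cb<\tau$ and $c\sigma<\theta+\tau$ holds.

### A. Silent Sources

Suppose that $c<\theta$, and choose $\eta>0$ with $(1+\eta)c<\theta$. Each vertex lies in $(1+o(1))d$ of the sets $N[j]$. By (∗), $\Omega(n)$ of these sets have mass at most $(1+\eta)\lambda$. Let $Z$ count the missed ones among them. Then

$$\mathbb EZ\ge n^{1-\theta+\Omega(1)},\qquad \operatorname{Var}Z=O(d\log n)\,\mathbb EZ.$$

As $1-\theta>\beta$, Chebyshev's inequality gives $Z\ge\mathbb EZ/2\gg n/k$ whp.

Each counted vertex has a zero column in $H_M$. A set of $k$ independent uniformly random vertices contains one of them whp. By averaging, some fixed choice of this set is unidentifiable whp.

### B. Crowded Sources

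Put $s=\lceil\min(k,d)/\log n\rceil$. Then $s\to\infty$, $s=o(d)$, $s\le k$ and $s=n^{\tau+o(1)}$. Fix $\lfloor n/s\rfloor$ disjoint arcs of $s$ vertices, called *cells*.

For a cell $S$, let $\widehat S=\bigcup_{l\in S}W(l)$. Call $S$ *light* if $\nu(\widehat S)\le\log^2n$. Each vertex lies in $\widehat S$ for $O(d/s)$ cells, so the average of $\nu(\widehat S)$ is $O(\log n)$. Thus all but a fraction $o(1)$ of the cells are light.

For $l\in S$, put $F'(l)=F(l)\setminus\widehat S$, and call $l$ *confined* if $F'(l)$ is missed. The column of a confined vertex in $H_M$ is supported on $\widehat S\cap M$. The expected number of confined vertices in $S$ is

$$\psi(S)=\sum_{l\in S}e^{-\nu(F'(l))}.$$

Call $S$ *crowded* if it is light and $\psi(S)\ge\log^4n$.

*A crowded cell is unidentifiable whp.* Let $Z$ count the confined $l\in S$ with $\nu(F'(l))\le\log n$. Then $\mathbb EZ\ge\psi(S)-1$. By Lemma 1(c) and Lemma 4, $\operatorname{Var}Z\le\log^2n\cdot\mathbb EZ$, so $Z\ge\frac13\log^4n$ whp. On the other hand, Markov's inequality gives $|\widehat S\cap M|\le\log^3n$ whp. The confined columns then outnumber the rows that support them, so they are linearly dependent.

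*If $cb<\tau$, a crowded cell exists.* By Lemma 1(a), $\sum_l\nu(F(l))\le(b+o(1))\lambda n$. So the average of $\nu(F'(l))$ over the vertices of light cells is at most $(b+o(1))\lambda$. By Jensen's inequality, the average of $\psi(S)$ over light cells is at least

$$se^{-(b+o(1))\lambda}=n^{\tau-cb+o(1)}\gg\log^4n.$$

### C. Twin Sources

It remains to treat the case where $c\sigma<\theta+\tau$ and no cell is crowded. For distinct $j,l$ in the same cell, let

$$U_{jl}=\{j,l\}\cup\big(L(j)\triangle L(l)\big)\cup F(j)\cup F(l).$$

If $U_{jl}$ is missed, then columns $j$ and $l$ of $H_M$ are equal, and both vertices are confined.

*Counting pairs of small mass.* There are $(1+o(1))ns/2$ unordered pairs within cells. Fix a vertex $i$. It lies in $\{j,l\}$ for at most $s$ pairs, and in $F(j)\cup F(l)$ for at most $(b+o(1))sd$ pairs.

Put $x_S=|L(i)\cap S|$. At most $d/s+3$ cells have $x_S\ne0$, and $\sum_Sx_S=(1-b+o(1))d$. By the Cauchy–Schwarz inequality, the number of pairs with $i\in L(j)\triangle L(l)$ is

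$$\sum_Sx_S(s-x_S)\le s\sum_Sx_S-\frac{(\sum_Sx_S)^2}{d/s+3}=\big(b(1-b)+o(1)\big)sd.$$

So $i$ lies in at most a fraction $(\sigma+o(1))d/n$ of the sets $U_{jl}$.

Choose $\eta>0$ with $(1+\eta)c\sigma<\theta+\tau$, and put $\Lambda=(1+\eta)\sigma\lambda$. Call a pair *admissible* if its cell is light and $\nu(U_{jl})\le\Lambda$. By (∗), there are $\Omega(ns)$ admissible pairs.

*From pairs to cells.* For a light cell $S$, let $X_S$ count its admissible pairs with $U_{jl}$ missed, and let $Y_S$ count its confined vertices. Then $X_S\le Y_S^2$.

Condition on the event $E_{jl}$ that a given admissible $U_{jl}$ is missed. A vertex $t\in S$ is now confined with probability $e^{-\nu(F'(t)\setminus U_{jl})}$. By Lemma 1(c),

$$\sum_{t\in S}\nu(F'(t)\cap U_{jl})\le\Lambda\log n,$$

so at most $\Lambda\log n$ terms of this sum exceed $1$. Since $S$ is not crowded,

$$\mathbb E[Y_S\mid E_{jl}]\le\Lambda\log n+e\,\psi(S)\le3\log^4n.$$

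With conditional probability at least $1/2$, therefore, $X_S\le36\log^8n$. Summing over the admissible pairs in $S$, we obtain

$$\mathbb P(X_S\ge1)=\sum_{\{j,l\}}\mathbb P(E_{jl})\,\mathbb E[X_S^{-1}\mid E_{jl}]\ge\sum_{\{j,l\}}\frac{e^{-\Lambda}}{72\log^8n}.$$

Let $Z$ be the number of light cells with $X_S\ge1$. Then

$$\mathbb EZ\ge n^{1+\tau-(1+\eta)c\sigma+o(1)}\ge n^{1-\theta+\Omega(1)}.$$

*Choosing the support.* Because $U_{jl}\subseteq N[j]\cup N[l]$, each vertex appears in the sets of at most $2d$ cells. Lemma 4 gives $\operatorname{Var}Z\le2d\Lambda\,\mathbb EZ=o((\mathbb EZ)^2)$. Hence $Z\gg n/k$ whp.

Let $\mathcal K$ be the union of $\lfloor k/s\rfloor$ independent uniformly random cells. Given $M$, it avoids all the counted cells with probability at most $\exp(-kZ/(2n))$. So whp $\mathcal K$ indexes two equal columns. By averaging, some fixed choice of $\mathcal K$ is unidentifiable whp.

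All the estimates in this section are uniform in $p$. This proves Theorem 2. ∎

### D. Uniform Sampling

Let $p$ be uniform, and choose $c$ so that also $cb\ne\tau$. Every cell is light. Moreover $|F'(l)|=(b+o(1))d$, because $\widehat S\setminus W(l)$ has at most $s$ elements. Hence $\psi(S)=n^{\tau-cb+o(1)}$ for every cell. Thus every cell is crowded if $cb<\tau$, and none is if $cb>\tau$.

Which of Parts A–C applies is therefore determined by the fixed parameters. In each part, $\mathcal K$ is either a fixed cell or is drawn from a law that does not depend on the network. Averaging over that law gives a deterministic $\mathcal K$ that is unidentifiable whp over both the network and the sample. This proves Theorem 1(ii). ∎

## VIII. Conclusion

Under Assumption 1, the number of independent vertex samples needed on a small-world network is $(1+o(1))m^*$ for the worst support. Uniform sampling with basis pursuit attains it. Neither another density nor knowledge of the support lowers it to first order, and rewiring lowers it only up to $b^*$. The analysis leaves open the regimes $b\to0$ and $kd\ge n^{1-o(1)}$, recovery of all supports from a single sample, and deterministic designs.
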